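# On the Limits of k-Support Regularization in Convolutional DropBlock

Claude

*Autonomous unpublished manuscript*

**Abstract.** DropBlock was designed for convolutional networks, but its characterization by the spectral $k$-support norm was derived for networks without weight sharing. We determine how closely that characterization can hold in a linear convolutional network with one hidden layer. We first compute the induced regularizer exactly, at every width. For square blocks of $r$ pixels in a large image, it exceeds the squared $k$-support norm by a factor approaching $r$, the largest possible. We then optimize over all block shapes. With $n$ pixels and $a$ output channels, the smallest achievable factor is $\Theta(\min\{r,\ a+(\log n)^2/r\})$, and no other function of the singular values improves this order. For fixed $a$ and $r\to\infty$, the factor is $a+1-r/n+o(1)$ if and only if $r/\log^2 n\to\infty$. The order bounds extend to overlapping blocks.

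## 1. Introduction

DropBlock [7] trains a convolutional network by erasing patches of its feature maps. The neurons in a patch are translates of one filter, so they cannot be tuned separately. The existing derivation of the DropBlock regularizer nevertheless gives every neuron its own weights. This raises three questions. What does DropBlock regularize when weights are shared? How far is this from the known answer? Can a different block shape close the gap?

**Related Work.** For linear networks with one hidden layer, Dropout induces the squared nuclear norm [6, 15]. Pal, Lane, Vidal and Haeffele [16] extend this to $k$ disjoint blocks of $r$ hidden neurons, each block retained independently with probability $\theta$. Writing $z$ for the mask and $U_i,V_i$ for the weights of block $i$, they show [16, Lemma 1] that

$$
\mathbb E_z\Big\|Y-\tfrac1\theta U\operatorname{diag}(z)V^\top X\Big\|_F^2=\|Y-UV^\top X\|_F^2+\Omega,\qquad
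\Omega=\frac{1-\theta}{\theta}\sum_{i=1}^k\|U_iV_i^\top X\|_F^2. \tag{1}
$$

Let $X$ have full column rank, and let the width vary with $\beta=(1-\theta)/(k\theta)$ fixed. Their main result is that the infimum of $\Omega$ subject to $UV^\top X=A$ equals $\beta\|A\|_{(r)}^2$, where

$$
\|A\|_{(r)}=\inf\Big\{\sum_i\|A_i\|_F:\ A=\sum_iA_i,\ \operatorname{rank}A_i\le r\Big\} \tag{2}
$$

is the spectral $k$-support norm with parameter $r$ [3, 13]. They minimize the resulting objective in closed form, and propose this norm as a possible explanation for the advantage of DropBlock over Dropout.

Deep linear networks are treated in [14], also without weight sharing. For convolutional networks, [12] bounds the local Rademacher complexity under DropBlock, and [8, 10] describe the bias of gradient descent and weight decay in the Fourier domain. We know of no earlier computation of the regularizer induced by DropBlock with shared weights.

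**Paper Contributions.** We study (1) when $U$ and $V$ are convolutions. The induced regularizer is an explicit quadratic form in the nuclear norms of the Fourier components of $A$ (Theorem 1). For square blocks and low-frequency predictions it nearly coincides with the Dropout regularizer (Proposition 5).

Our main result is a lower bound on the gap to (2) for every block shape (Theorem 6), together with a matching construction (Theorem 8). For $n$ positions and $a$ output channels, the best shape leaves a gap of order

$$
\min\Big\{r,\ a+\frac{\log^2n}{r}\Big\}.
$$

We also find the exact constant for large blocks. Section 3 covers the overlapping blocks of the original algorithm.

## 2. Convolutional DropBlock Analysis

Positions form a finite abelian group $G$ of order $n\ge3$, for example a periodic image grid. We write $\ell=\ln n$, and $\widehat G$ for the set of characters of $G$.

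Consider a real matrix $M$ whose rows and columns are indexed by pairs (channel, position). It is *convolutional* if its submatrix $M_{x,y}$ at positions $x,y$ depends only on $x-y$. Its *symbol* $M(\omega)$ is defined by

$$
M_{x,y}=\frac1n\sum_{\omega\in\widehat G}M(\omega)\,\omega(x-y).
$$

The network has $b$ input, $m$ hidden and $a$ output channels. The weights $U\in\mathbb R^{an\times mn}$ and $V\in\mathbb R^{bn\times mn}$ are convolutional, with no restriction on filter size. The training set consists of $N$ examples and all their shifts, so $X\in\mathbb R^{bn\times Nn}$ and $Y\in\mathbb R^{an\times Nn}$ are convolutional too.

A *shape* is a set $B\subseteq G$ of size $r$. It is a *tile* if some of its translates partition $G$. As in [16], we begin with disjoint blocks: each hidden channel is partitioned into translates of a tile $B$. Thus $k=mn/r$, and we keep $\beta=(1-\theta)/(k\theta)$.

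**Analysis Technique.** In Section 2.1 we diagonalize the convolutions and minimize $\Omega$ over the filters. In Section 2.2 we compare the result with (2) for square blocks. In Section 2.3 we show that every shape has many frequencies that it fails to separate. In Section 2.4 we show that a random tile has no larger defect. All proofs are in the appendices.

### 2.1. Regularizer Induced by Convolutional DropBlock

For a shape $B$ and a convolutional matrix $A$, define

$$
\kappa(\omega,\omega')=\Big|\frac1r\sum_{x\in B}\omega(x)\overline{\omega'(x)}\Big|^2,\qquad
\|A\|_B^2=\sum_{\omega,\omega'}\kappa(\omega,\omega')\,\|A(\omega)\|_*\|A(\omega')\|_*. \tag{3}
$$

The weight $\kappa(\omega,\omega')$ measures how similar two frequencies look on one block.

**Theorem 1.** *Let $B$ be a tile. For every $m$, every $X$, and every $A$ that the network can represent, the minimum of $\Omega$ over convolutional $U,V$ with $UV^\top X=A$ is $\beta\|A\|_B^2$.*

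**Corollary 2.** *If $X$ has full column rank and $m\ge a$, the optimal prediction $A^\star$ is the unique convolutional minimizer of the convex function $\|Y-A\|_F^2+\beta\|A\|_B^2$. Each $A^\star(\omega)$ is obtained by soft-thresholding the singular values of $Y(\omega)$ at*

$$
\tau_\omega=\beta\sum_{\omega'}\kappa(\omega,\omega')\|A^\star(\omega')\|_*.
$$

A strong frequency therefore raises the threshold of the frequencies that resemble it. For scalar symbols, (3) has the form of the pairwise elastic net [11]. When $r=1$ we have $\kappa\equiv1$, and (3) is the squared nuclear norm.

### 2.2. Square Blocks Act as Dropout at Low Frequencies

**Definition 3.** The **distortion** of a shape $B$ is

$$
D_a(B)=\sup_A\ \|A\|_B^2\big/\|A\|_{(r)}^2,
$$

where $A$ ranges over nonzero convolutional matrices with $a$ output channels. For $r$ dividing $n$, let $D_a^\star(G,r)$ be the least distortion of a tile of size $r$.

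**Lemma 4.** *For every shape,*

$$
\|A\|_{(r)}^2\le\|A\|_B^2\le\|A\|_*^2\le r\|A\|_{(r)}^2.
$$

*For a tile, under the hypotheses of Corollary 2, $D_a(B)$ is also the supremum, over data and $\beta>0$, of the optimal convolutional loss divided by the value $\min_A\{\|Y-A\|_F^2+\beta\|A\|_{(r)}^2\}$ computed in [16].*

Hence $1\le D_a(B)\le r$. The first inequality in the lemma is an equality when $A$ has rank one, so rescaling (2) cannot reduce the gap. The usual shape has asymptotically the largest possible distortion.

**Proposition 5.** *Let $G=\mathbb Z_W^2$ and $B=\{0,\dots,\rho-1\}^2$, so that $n=W^2$ and $r=\rho^2$. If $A$ is supported on frequencies in $[-\varphi,\varphi]^2$, then*

$$
(1-27\varphi^2r/n)\,\|A\|_*^2\le\|A\|_B^2\le\|A\|_*^2.
$$

*Moreover, $D_a(B)\ge r(1-7r^2/n)$ for every $a$.*

When $\varphi^2r\ll n$, DropBlock thus penalizes these predictions almost exactly as ordinary Dropout does with the retain probability $\theta'$ given by $(1-\theta')/\theta'=r(1-\theta)/\theta$.

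### 2.3. A Lower Bound for Every Block Shape

Square blocks fail because low frequencies are nearly constant on them. The next result limits what can be gained by scattering the pixels of a block.

**Theorem 6.** *Let $B$ be any shape of size $r$. If $a\ge r$, then $D_a(B)=r$. For every $a$, and every integer $0\le s\le r$ with $12^sr\le n$,*

$$
D_a(B)\ \ge\ \frac{a+1+\frac{s(s-1)}{4r}-\frac{12^sr}{n}}{1+\sqrt{2a/r}+2a/r}. \tag{4}
$$

*In particular, $D_a(B)\ge c\min\{r,\ a+\ell^2/r\}$ for an absolute constant $c>0$.*

Replacing (2) by another spectral penalty gains at most a constant factor.

**Corollary 7.** *Suppose that $g(A)$ depends only on the nonzero singular values of $A$, and that $g(A)\le\|A\|_B^2\le\gamma g(A)$ for all convolutional $A$ with $a$ output channels. Then $12\gamma$ satisfies the lower bounds on $D_a(B)$ in Proposition 5 and Theorem 6.*

### 2.4. Scattered Blocks Attain the Lower Bound

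Take a subgroup of index $r$, and choose one point uniformly and independently from each of its cosets. The resulting *random transversal* is always a tile. It gives the upper bounds in our main theorem.

**Theorem 8.** *There are absolute constants $c,C>0$ such that, for every $G$, every $r$ dividing $n$, and every $a\ge1$,*

$$
c\min\Big\{r,\ a+\frac{\ell^2}{r}\Big\}\ \le\ D_a^\star(G,r)\ \le\ C\min\Big\{r,\ a+\frac{\ell^2}{r}\Big\}. \tag{5}
$$

*Moreover, fix $a$ and consider any sequence of pairs $(G,r)$ with $r\to\infty$. Then*

$$
D_a^\star(G,r)=a+1-\frac rn+o(1)\quad\Longleftrightarrow\quad \frac{r}{\ell^2}\to\infty. \tag{6}
$$

With one output channel, the optimal distortion first grows linearly in $r$. It reaches order $\log n$ at $r\approx\log n$, and then falls to $2+o(1)$ for $\log^2n\ll r\ll n$.

This result is connected to compressed sensing. If $A$ projects onto a set $T$ of $r$ frequencies, the ratio in Definition 3 is $r^{-3}\|F_{B,T}\|_{S_4}^4$, where $F_{B,T}$ is a square submatrix of the character table and $S_4$ is the Schatten 4-norm. Restricted isometry theorems [5, 9, 17] control the operator norm of tall submatrices, and lose logarithmic factors that (5) cannot afford.

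We borrow several ideas. From [5, 9, 17] we take Maurey's sampling method, and from [5, 9] the decomposition into levels. Obtaining $p^2$ differences from $O(p)$ samples is a device from random Cayley graphs [2]. The lower bound uses Bohr sets, much as [4] uses subspaces. To avoid paying separately for each level, we adapt the entropy argument for priority encoding transmission [1].

## 3. Generalized Convolutional Dropout

The analysis extends to the general masks of [16, Section 3]. Suppose that the channel masks are independent copies of a shift-invariant process $(z_x)_{x\in G}$ with mean $\theta$. Put $\bar c(t)=\operatorname{Cov}(z_t,z_0)/\theta^2$. Let $\Lambda(A)$ be the least value of the resulting explicit regularizer over convolutional factorizations of $A$.

**Theorem 9.** *If $\bar c\ge0$, then for every representable $A$,*

$$
\Lambda(A)=\frac1{mn}\sum_{t\in G}\bar c(t)\Big|\sum_\omega\|A(\omega)\|_*\,\omega(t)\Big|^2. \tag{7}
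$$

*In particular, suppose that each of the $n$ translates of a shape $B$ is erased independently with probability $1-\theta^{1/r}$. Then, with $\beta=(1-\theta)r/(\theta mn)$,*

$$
\frac{\theta\ln(1/\theta)}{1-\theta}\,\beta\|A\|_B^2\le\Lambda(A)\le\beta\|A\|_B^2. \tag{8}
$$

The second mask is that of [7], with periodic boundaries and normalization by the mean. The factor on the left of (8) exceeds $0.94$ at $\theta=0.9$. The distortion bounds of Section 2 carry over up to this factor.

## 4. Conclusion

With shared weights, DropBlock penalizes pairs of frequencies that look alike on a block. The $k$-support description of this penalty can be off by a factor close to $r$ for square blocks, and (5) gives the best that any shape can achieve. These results concern linear networks, circular convolutions and the squared loss. Restricting the filter size can only increase the induced regularizer, so the lower bounds on distortion persist, while the upper bounds use unrestricted filters. We do not know an explicit family of optimal shapes.

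## A. Notation and Basic Facts

A convolutional matrix is unitarily equivalent to the direct sum of its symbols. Products and transposes correspond to products and adjoints of symbols. A family of symbols defines a real matrix exactly when $M(\bar\omega)=\overline{M(\omega)}$. A set of characters is *symmetric* if it is closed under conjugation.

We write $\alpha_\omega=\|A(\omega)\|_*$. For every real vector $\alpha$,

$$
\alpha^\top\kappa\,\alpha=\frac1{r^2}\sum_{x,y\in B}\Big|\sum_\omega\alpha_\omega\,\omega(x-y)\Big|^2. \tag{9}
$$

So $\kappa$ is positive semidefinite. Its entries lie in $[0,1]$, its diagonal entries are $1$, and its rows sum to $n/r$ by Parseval's identity.

The triangle inequality in (2) gives

$$
\|A\|_{(r)}^2\ge\max\{\|A\|_F^2,\ \|A\|_*^2/r\}. \tag{10}
$$

Call $A$ *flat* if all its nonzero singular values are $1$. A flat matrix of rank $j$ has $\|A\|_{(r)}^2=\max\{j,j^2/r\}$. For $j>r$, the upper bound follows by averaging over all sets of $r$ singular directions.

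Entropy $\mathsf H$ and mutual information $\mathsf I$ use natural logarithms.

## B. Proofs for Section 2

### B.1. The Induced Regularizer

**Proof of Theorem 1.** Put $Z=V^\top X$. Let $u_c(\omega)$ be column $c$ of $U(\omega)$, and let $v_c(\omega)$ be row $c$ of $Z(\omega)$. Within channel $c$,

$$
(U^\top U)_{x,y}=\frac1n\sum_\omega\|u_c(\omega)\|^2\omega(x-y),\qquad
(ZZ^\top)_{x,y}=\frac1n\sum_{\omega'}\|v_c(\omega')\|^2\,\overline{\omega'(x-y)},
$$

where the second formula uses that $ZZ^\top$ is real. The squared Frobenius norm of the output of a translate of $B$ is the sum of the products of these entries over $x,y$ in that translate. It equals

$$
\frac{r^2}{n^2}\sum_{\omega,\omega'}\kappa(\omega,\omega')\|u_c(\omega)\|^2\|v_c(\omega')\|^2. \tag{11}
$$

Each channel has $n/r$ blocks, so

$$
\Omega=\beta m\sum_c\sum_{\omega,\omega'}\kappa(\omega,\omega')\|u_c(\omega)\|^2\|v_c(\omega')\|^2.
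$$

Let $\gamma_c(\omega)=\|u_c(\omega)\|\|v_c(\omega)\|$. Since $A(\omega)=\sum_cu_c(\omega)v_c(\omega)$, we have $\sum_c\gamma_c\ge\alpha$ entrywise. Therefore

$$
\Omega\ \ge\ \beta m\sum_c\gamma_c^\top\kappa\gamma_c\ \ge\ \beta\Big(\sum_c\gamma_c\Big)^{\!\top}\kappa\Big(\sum_c\gamma_c\Big)\ \ge\ \beta\,\alpha^\top\kappa\alpha.
$$

The first step applies the AM–GM inequality to the terms $(\omega,\omega')$ and $(\omega',\omega)$. The second uses $\kappa\succeq0$. The third uses that $\kappa$ has nonnegative entries.

For equality, we apply the balancing idea of [15] at each frequency. Take a compact SVD $A(\omega)=P\Sigma Q^*$, whose rank is at most $m$. By the Schur–Horn theorem there is a real matrix $O$, with orthonormal rows and $m$ columns, such that $O^\top\Sigma O$ has constant diagonal. Set

$$
U(\omega)=P\Sigma^{1/2}O,\qquad Z(\omega)=O^\top\Sigma^{1/2}Q^*.
$$

Then $\|u_c(\omega)\|^2=\|v_c(\omega)\|^2=\alpha_\omega/m$, so $\Omega=\beta\alpha^\top\kappa\alpha$. The rows of $Z(\omega)$ lie in the row space of $A(\omega)$, and hence in that of $X(\omega)$. Thus $V(\omega)^*=Z(\omega)X(\omega)^+$ realizes $Z$. Making conjugate choices at $\omega$ and $\bar\omega$, and real choices when $\omega=\bar\omega$, gives real weights. ∎

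**Proof of Corollary 2.** The hypotheses make every convolutional $A$ representable. The form $\alpha^\top\kappa\alpha$ is convex and nondecreasing in each coordinate on $\alpha\ge0$. Hence the objective is strictly convex and coercive on all complex families of symbols. It is invariant under $A(\omega)\mapsto\overline{A(\bar\omega)}$, so its unique minimizer defines a real matrix. Optimality at $\omega$ reads $Y(\omega)-A^\star(\omega)\in\tau_\omega\,\partial\|A^\star(\omega)\|_*$, which characterizes singular value soft-thresholding. ∎

**Proof of Lemma 4.** Use the balanced factorization above with $X=I$ and $m=a$. The matrix $A$ is $1/r$ times the sum of the outputs of all $n$ translates of $B$ in all $m$ channels. Each output has rank at most $r$, and by (11) its Frobenius norm is $r\|A\|_B/(mn)$. This proves the first inequality. The others follow from $\kappa\le1$ and (10).

The minimizer of $\|Y-A\|_F^2+\beta\|A\|_{(r)}^2$ is unique. It is therefore invariant under simultaneous shifts of rows and columns, that is, convolutional. Using it in Corollary 2 bounds the ratio of the optimal losses by $D_a(B)$. As $\beta\to0$, the two optimal losses divided by $\beta$ tend to $\|Y\|_B^2$ and $\|Y\|_{(r)}^2$. Taking the supremum over $Y$ gives equality. ∎

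### B.2. Lower Bounds

**Proof of Proposition 5.** Let $\zeta$ be the difference of two frequencies in the band, so that $\|\zeta\|^2\le8\varphi^2$. For independent uniform $x,y\in B$, the coordinates of $x-y$ are independent, with mean zero and variance at most $r/6$. Hence

$$
\kappa(\omega,\omega')=\mathbb E\cos\frac{2\pi\langle\zeta,x-y\rangle}{W}\ge1-\frac{2\pi^2}{n}\cdot\frac{8\varphi^2r}{6}\ge1-\frac{27\varphi^2r}{n}.
$$

For the last claim we may assume $7r^2<n$. Take $\varphi=\lfloor\rho/2\rfloor$, and let $A$ project onto the band in one channel. It is flat of rank $(2\varphi+1)^2\ge r$, so $\|A\|_*^2=r\|A\|_{(r)}^2$. Since $\varphi^2\le r/4$, the claim follows. ∎

**Proof of Theorem 6.** If $a\ge r$, let $A$ be flat of rank $r$ and supported on the trivial character. Then $\|A\|_B^2=r^2$ and $\|A\|_{(r)}^2=r$.

For (4), choose $S\subseteq B$ with $|S|=s$, and form the symmetric Bohr set

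$$
T_0=\{\omega:\ |\arg\omega(x)|\le\pi/6\ \text{ for all }x\in S\}.
$$

Divide the circle into twelve equal arcs. By pigeonhole, some $n/12^s$ or more characters lie in a common arc at each point of $S$. Dividing them by one of their number shows that $|T_0|\ge n/12^s\ge r$. For $x,y\in S$ and $\omega\in T_0$ we have $\operatorname{Re}\omega(x-y)\ge1/2$. Thus (9) gives

$$
\sum_{\omega,\omega'\in T_0}\kappa(\omega,\omega')\ge\frac{|T_0|^2}{r^2}\Big(r+\frac{s(s-1)}4\Big).
$$

Form $T\subseteq T_0$ by keeping each class $\{\omega,\bar\omega\}$ independently with probability $p=r/(a|T_0|)\le1$. Let $A(\omega)=I_a$ on $T$, and $A(\omega)=0$ elsewhere. Any two characters of $T_0$ are both kept with probability at least $p^2$, so

$$
\mathbb E\|A\|_B^2\ge a^2\Big((p-p^2)|T_0|+p^2\sum_{T_0\times T_0}\kappa\Big)\ge ar+r+\frac{s(s-1)}4-\frac{12^sr^2}{n}.
$$

The matrix $A$ is flat. Its rank $j=a|T|$ has mean $r$ and variance at most $2ar$. Since $\max\{j,j^2/r\}\le j^2/r+|j-r|$,

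$$
\mathbb E\|A\|_{(r)}^2\le r+2a+\sqrt{2ar}.
$$

Dividing these bounds proves (4).

For $a\le r$, (4) gives $D_a(B)\ge\frac15\big(a+s(s-1)/(4r)\big)$. If $r\le\sqrt n$, take $s=\min\{r,\lfloor\ell/5\rfloor\}$, which is allowed because $12^s\le\sqrt n$. If $r>\sqrt n$, then $\ell^2/r=O(1)$, and $s=0$ suffices. In both cases $D_a(B)\ge c\,(a+\min\{r,\ell\}^2/r)$, which implies the last claim. ∎

**Proof of Corollary 7.** All the examples above are flat. It therefore suffices to find, for each $1\le j\le an$, a flat $A'$ of rank $j$ with $\|A'\|_B^2\le12\max\{j,j^2/r\}$. Every flat $A$ of rank $j$ then satisfies $\|A\|_B^2\le\gamma g(A')\le12\gamma\|A\|_{(r)}^2$.

Symmetric sets of every size exist. Start with the trivial character, add classes $\{\omega,\bar\omega\}$ one at a time, and delete the trivial character if the target size is overshot.

If $j>n/2$, we can thus choose symbols that are coordinate projections of rank at most $\lceil j/n\rceil\le2j/n$, with total rank $j$. The row sums of $\kappa$ give $\|A'\|_B^2\le4j^2/r$.

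If $j\le n/2$, build a symmetric set $T$ greedily by the same procedure. While $|T|<j$, averaging gives some $\omega\notin T$ with $\sum_{\omega'\in T}\kappa(\omega,\omega')\le2j/r$, and $\bar\omega$ satisfies the same bound. Adding this class raises $\sum_{T\times T}\kappa$ by at most $2+4j/r$ per new character. The projection $A'$ onto the final set satisfies $\|A'\|_B^2\le2j(2+4j/r)$, as required. ∎

### B.3. The Matching Upper Bound

Fix a subgroup $G_0$ of index $r$, which exists because $G$ is abelian and $r\mid n$. Let

$$
\mathcal M=\Big\{\mu\in\mathbb R_{\ge0}^{\widehat G}:\ \sum_\omega\mu_\omega\le1,\ \ \sum_\omega\mu_\omega^2\le a/r\Big\}.
$$

For $\mu\in\mathcal M$ and $S\subseteq G$, define

$$
\check\mu(x)=\sum_\omega\mu_\omega\omega(x),\qquad K=|\check\mu|^2,\qquad f_S(x)=\sum_{y\in S}K(x-y),\qquad E(S)=\sum_{x\in S}f_S(x).
$$

The function $K$ is even and positive definite, with values in $[0,1]$. Its average over $G$ is $\sum_\omega\mu_\omega^2\le a/r$.

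If we normalize $\|A\|_{(r)}^2=1/r$, then (10) and $\alpha_\omega^2\le a\|A(\omega)\|_F^2$ show that $\alpha\in\mathcal M$. By (9),

$$
D_a(B)\le\frac1r\sup_{\mu\in\mathcal M}E(B). \tag{12}
$$

We first approximate $f_S$ using few characters. Regard $\mu$ as a probability distribution on $n+1$ functions, with the missing mass placed on the zero function. A *sketch of length $p$* is a list $\omega_1,\dots,\omega_p,\omega_1',\dots,\omega_p'$ of these functions. It defines

$$
\tilde f_S(x)=\operatorname{Re}\frac1{p^2}\sum_{i,j=1}^p\ \sum_{y\in S}\omega_i(x-y)\overline{\omega_j'(x-y)}.
$$

This function is determined by $S$ and the sketch, without reference to $\mu$.

**Lemma 10.** *We have $f_S(x)\le\sqrt{E(S)}$. If the entries of the sketch are independent samples from $\mu$, and $\eta\ge\sqrt{E(S)}/p$, then*

$$
\mathbb E\,|\tilde f_S(x)-f_S(x)|^2\le\eta^2+2\eta f_S(x).
$$

*Proof.* Put $\Phi(\omega,\omega')=\sum_{y\in S}\omega(x-y)\overline{\omega'(x-y)}$. For independent samples, $\mathbb E\Phi=f_S(x)$ and $\mathbb E|\Phi|^2=E(S)$. This gives the first claim. By Cauchy–Schwarz,

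$$
\mathbb E_\omega|\mathbb E_{\omega'}\Phi|^2=\sum_{y,y'\in S}\overline{\check\mu(x-y)}\,\check\mu(x-y')\,\check\mu(y'-y)\le f_S(x)\sqrt{E(S)},
$$

and likewise with $\omega,\omega'$ exchanged. Now expand the variance of $p^{-2}\sum_{i,j}\Phi(\omega_i,\omega_j')$. There are $p^2$ diagonal terms, each at most $E(S)$. At most $2p^3$ covariances involve exactly one shared sample, and each is at most $f_S(x)\sqrt{E(S)}$. All other covariances vanish. ∎

The next lemma is the main estimate. Its proof shows that if $f_S$ is large at all points of $S$, then a few samples from $\mu$ reveal much information about $S$. Each sample, however, carries at most $\ln(n+1)$ nats about all levels together.

**Lemma 11.** *There is an absolute constant $C_1$ such that, with probability at least $3/4$, a random transversal $B$ satisfies*

$$
E(J)\le C_1\Big(a\sqrt{r|J|}+\ell^2+\ln^4(2r)\Big)\qquad\text{for all }\mu\in\mathcal M,\ J\subseteq B. \tag{13}
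$$

*Proof.* Suppose that more than a quarter of the transversals violate (13). For each of them fix a violating pair $(\mu,J)$, and put $w=\lceil\sqrt{E(J)}\rceil\le r$. Let $q$ be a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ do not depend on $q$ or $C_1$.

*Step 1: levels.* For $\lambda\in\{q,q^2,\dots\}$, let $S_\lambda$ be the largest $S\subseteq J$ such that $f_S\ge a\lambda$ on $S$. It exists because this property is preserved by unions. The sets $S_\lambda$ grow as $\lambda$ decreases, and by Lemma 10 they are empty when $a\lambda>w$.

Starting from $S=J$, repeatedly delete a point $x\in S$ that minimizes $f_S(x)$. If the minimum is $\Delta$, the deletion lowers $E(S)$ by at most $2\Delta$, and $x\in S_\lambda$ whenever $a\lambda\le\Delta$. Thus $\Delta\le qa\big(1+\sum_{\lambda:\,x\in S_\lambda}\lambda\big)$. Summing over the deletions,

$$
E(J)\le2qa\Big(|J|+\sum_\lambda\lambda|S_\lambda|\Big).
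$$

Call $\lambda$ *heavy* if $|S_\lambda|\ge r/\lambda^2$. The other levels contribute at most $\sum_\lambda\min\{\lambda|J|,\,r/\lambda\}\le4\sqrt{r|J|}$ to the sum. List the heavy levels as $\lambda_1>\lambda_2>\cdots$. Write $S_j$ for their sets and $s_j=|S_j|$, with $S_0=\emptyset$ and $s_0=0$. Then

$$
E(J)\le10qa\sqrt{r|J|}+2qa\sum_j\lambda_js_j. \tag{14}
$$

Put $\nu=\ln(n/r)$, so that there are $e^{r\nu}$ transversals. The data $\big(w,(|S_\lambda|)_\lambda\big)$ take at most $(r+1)^{1+\ln r}$ values. Hence some family $\mathcal B$ of violating transversals shares the same data and satisfies

$$
\ln|\mathcal B|\ge r\nu-\xi,\qquad 0\le\xi=O(\ln^2(2r)).
$$

From now on $B$ is uniform on $\mathcal B$. The numbers $w,\lambda_j,s_j$ are deterministic, while $\mu$ and $\mathcal S_j=(S_1,\dots,S_j)$ are functions of $B$. Given $B$, draw independent samples $\omega_1,\omega_2,\dots$ from $\mu$. Write $\boldsymbol\omega_P$ for the first $P$ of them.

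*Step 2: the samples locate most of $S_j$.* Fix $j$, and abbreviate $s=s_j$, $\lambda=\lambda_j$ and $h=a\lambda/800$.

Select each point of $S_j$ independently with probability $1/200$, forming a set $Q$. For $x\in S_j$, the variable $f_Q(x)$ has mean at least $4h$ and variance at most its mean. Chebyshev's inequality gives $\Pr(f_Q(x)<2h)\le800/q$. By Markov's inequality, we can therefore fix $Q\subseteq S_j$, as a function of $B$, such that $|Q|\le s/100$ and $f_Q\ge2h$ at all but $s/100$ points of $S_j$.

Set

$$
p=\lceil100w/h\rceil,\qquad L=\lceil3\log_2\lambda\rceil,\qquad P_j=2pL.
$$

Split $\boldsymbol\omega_{P_j}$ into $L$ sketches of length $p$. Let $R$ be the set of $x\in G$ for which more than half of the sketches give $\tilde f_Q(x)\ge h$. The set $R$ is determined by $Q$ and $\boldsymbol\omega_{P_j}$.

Condition on $B$, and apply Lemma 10 with $\eta=h/100$. If $f_Q(x)\ge2h$ or $f_Q(x)\le h/2$, Chebyshev's inequality shows that one sketch falls on the wrong side of $h$ with probability at most $1/16$. The majority then errs with probability at most $2^L16^{-L/2}\le\lambda^{-3}$.

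The average of $f_Q$ over $G$ is at most $|Q|a/r$. So the set $\{f_Q>h/2\}$ has density at most $16s/(r\lambda)$. Heaviness gives $\lambda^{-3}\le s/(r\lambda)$, and hence $\mathbb E|R|\le17sn/(r\lambda)$. Also, the expected number of points of $S_j$ with $f_Q\ge2h$ that lie outside $R$ is at most $s/\lambda^3$. Two applications of Markov's inequality show that, with probability at least $19/20$,

$$
|R|\le\frac{680\,sn}{r\lambda}\qquad\text{and}\qquad|Q\cup(S_j\setminus R)|\le\frac s{20}. \tag{15}
$$

*Step 3: information gained at one level.* Let $t=s_j-s_{j-1}$. We use the bound $\binom Mu\le e^s(M/s)^u$, which follows from $s^u/u!\le e^s$. Since $n/s\le\lambda^2e^\nu$, the number of possibilities for $S_j\setminus S_{j-1}$ is always at most

$$
\binom nt\le e^{t\nu+s}\lambda^{2t}\le e^{t\nu}\lambda^{3s}. \tag{16}
$$

When (15) holds, we can describe $S_j\setminus S_{j-1}$ from $S_{j-1}$ and $\boldsymbol\omega_{P_j}$ in three stages:

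1. List the $u\le s/20$ new points that lie in $Q\cup(S_j\setminus R)$.
2. Specify $Q$ as a subset of these points and $S_{j-1}$, in one of at most $2^s$ ways. This determines $R$.
3. Choose the other $t-u$ new points from $R$.

The number of such descriptions is at most

$$
\sum_{0\le u\le\min\{t,\,s/20\}}2^se^{2s}\,(\lambda^2e^\nu)^u\Big(\frac{680\,e^\nu}{\lambda}\Big)^{t-u}\le e^{t\nu+O(s)}\lambda^{0.15s-t}.
$$

Recording whether (15) holds costs at most $\ln2$. When it fails, we use the middle bound in (16). Therefore

$$
\begin{aligned}
\mathsf H(\mathcal S_j\mid\mathcal S_{j-1},\boldsymbol\omega_{P_j})
&\le t\nu+O(s)+\big(0.15s-t+\tfrac{3t}{20}\big)\ln\lambda\\
&\le t\nu+(0.4s-t)\ln\lambda,
\end{aligned}
\tag{17}
$$

where the last step uses $t\le s$ and that $q$ is large.

At most $e^{(r-s_j)\nu}$ transversals contain a given $S_j$, so $\mathsf H(\mathcal S_j)\ge s_j\nu-\xi$. By (16), $\mathsf H(\mathcal S_{j-1})\le s_{j-1}\nu+3\sum_{i<j}s_i\ln\lambda_i$. Consequently

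$$
\mathsf H(\mathcal S_j\mid\mathcal S_{j-1})\ge t\nu-\xi-3\sum_{i<j}s_i\ln\lambda_i.
$$

Subtract (17), and use $t=s_j-s_{j-1}$ and the fact that the $\lambda_j$ decrease. This gives

$$
I_j:=\mathsf I(\mathcal S_j;\boldsymbol\omega_{P_j}\mid\mathcal S_{j-1})\ \ge\ 0.6\,s_j\ln\lambda_j-4\sum_{i<j}s_i\ln\lambda_i-\xi. \tag{18}
$$

*Step 4: summing over the levels.* Since $w\ge a\lambda_j$, the number $P_j$ lies between two absolute multiples of $w\ln\lambda_j/(a\lambda_j)$. The $\lambda_j$ are distinct powers of $q$, so $P_{j+1}\ge100P_j$ when $q$ is large.

Conditioned on any function $\mathcal S$ of $B$, the samples are exchangeable. The increments $\mathsf H(\omega_{P+1}\mid\boldsymbol\omega_P,\mathcal S)$ are therefore nonincreasing in $P$, and so is their average $\mathsf H(\boldsymbol\omega_P\mid\mathcal S)/P$. Put $\gamma_0=\ln(n+1)$ and $\gamma_j=\mathsf H(\boldsymbol\omega_{P_j}\mid\mathcal S_j)/P_j\ge0$. Then

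$$
\frac{I_j}{P_j}=\frac{\mathsf H(\boldsymbol\omega_{P_j}\mid\mathcal S_{j-1})}{P_j}-\gamma_j\le\gamma_{j-1}-\gamma_j.
$$

Hence $\sum_jI_j/P_j\le\ln(n+1)$. Insert (18), using $\sum_{j>i}1/P_j\le1/(99P_i)$ and $\sum_j1/P_j\le1$:

$$
\frac12\sum_j\frac{s_j\ln\lambda_j}{P_j}\le\ln(n+1)+\xi.
$$

By the size of $P_j$, this says $a\sum_j\lambda_js_j=O(w(\ell+\xi))$. For every $B\in\mathcal B$, (14) now yields

$$
E(J)\le10qa\sqrt{r|J|}+O(q)\big(\sqrt{E(J)}+1\big)(\ell+\xi).
$$

Solving for $E(J)$ gives (13) when $C_1$ is large enough in terms of $q$. This contradicts the choice of $\mathcal B$. ∎

**Proof of Theorem 8.** The lower bound in (5) is Theorem 6. For the upper bound, apply (12) and Lemma 11 with $J=B$. Then use $\ln^4(2r)=O(r)$, together with $D_a(B)\le r$ from Lemma 4.

We turn to (6). Constants may now depend on $a$.

*Necessity.* Suppose that $r/\ell^2$ is bounded along a subsequence. Along it, $\ell\to\infty$. Take $s=\min\{r,\lfloor\ell/5\rfloor\}$ in (4). Then $12^sr/n\to0$, the denominator tends to $1$, and $s(s-1)/r$ is bounded away from zero. So $\liminf D_a^\star>a+1$ along this subsequence.

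*Sufficiency.* Suppose that $r/\ell^2\to\infty$. Taking $s=0$ in (4) gives $D_a^\star\ge a+1-r/n-o(1)$.

For the upper bound, let $x_i$ be the random point of $B$ in the $i$-th coset $G_i$, for $1\le i\le r$. Put $g_i=f_{\{x_1,\dots,x_{i-1}\}}$, and write $\operatorname{avg}_i$ for the average over $G_i$. Then

$$
E(B)=rK(0)+2\sum_ig_i(x_i).
$$

The number $\operatorname{avg}_iK(\cdot-x_j)$ is the average of $K$ over the coset $G_i-G_j$, and it is symmetric in $i,j$. Each nontrivial coset arises from $r$ ordered pairs $(i,j)$. The averages of $K$ over all $r$ cosets sum to at most $a$, and its average over $G_0$ is at least $K(0)r/n$. Since $K(0)\le1$,

$$
rK(0)+2\sum_i\operatorname{avg}_ig_i\le r\Big(a+1-\frac rn\Big). \tag{19}
$$

It remains to compare $\sum_ig_i(x_i)$ with $\sum_i\operatorname{avg}_ig_i$, uniformly in $\mu$. Fix $\tau\ge1$, and let $\psi$ clip a real number to $[0,\tau]$. For a sequence of functions $(\phi_i)$, put

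$$
\mathcal D(\phi)=\sum_i\big[\psi(\phi_i(x_i))-\operatorname{avg}_i\psi(\phi_i)\big].
$$

Fix a sketch of length $p=\lceil\tau\sqrt r\rceil$. The sketched function $\tilde g_i$ depends only on $x_1,\dots,x_{i-1}$. So $\mathcal D(\tilde g)$ is a sum of martingale differences bounded by $\tau$, and Azuma's inequality gives

$$
\Pr\big(\mathcal D(\tilde g)>r/\tau\big)\le e^{-r/(2\tau^4)}.
$$

There are $(n+1)^{2p}=e^{o(r)}$ sketches. Far enough along the sequence, some transversal thus satisfies (13) and has $\mathcal D(\tilde g)\le r/\tau$ for every sketch. Fix this transversal, and let $\mu\in\mathcal M$.

By (13), $E(B)=O(r)$. For a sketch sampled from $\mu$, Lemma 10 then applies with $\eta=O(1/\tau)$, and gives

$$
\mathbb E|\tilde g_i(x)-g_i(x)|=O(\tau^{-1/2})\,(1+g_i(x)).
$$

The function $\psi$ is 1-Lipschitz, and both $\sum_ig_i(x_i)$ and $\sum_i\operatorname{avg}_ig_i$ are $O(r)$. Averaging over the sketch therefore yields

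$$
\mathcal D(g)\le r/\tau+O(\tau^{-1/2})\,r.
$$

Finally, clipping changes $g_i(x_i)$ only on $J=\{x_i:g_i(x_i)>\tau\}$, and $|J|=O(r/\tau)$. Cauchy–Schwarz for the positive definite function $K$, followed by (13), gives

$$
\sum_{x_i\in J}g_i(x_i)\le\sum_{x\in J,\,y\in B}K(x-y)\le\sqrt{E(J)E(B)}\le\big(O(\tau^{-1/4})+o(1)\big)r.
$$

Combining the last two bounds with $\psi(g_i)\le g_i$, (19) and (12), we obtain

$$
D_a^\star(G,r)\le a+1-\frac rn+O(\tau^{-1/4})+o(1).
$$

Since $\tau$ is arbitrary, this proves (6). ∎

## C. Proofs for Section 3

**Proof of Theorem 9.** Expand the variance of the masked output, as in [16, Lemma 10]. With the notation of the proof of Theorem 1,

$$
\begin{aligned}
\Omega&=\sum_c\sum_{x,y}\bar c(x-y)\,(U^\top U)_{(c,x),(c,y)}\,(ZZ^\top)_{(c,x),(c,y)}\\
&=\frac1n\sum_c\sum_{\omega,\omega'}\kappa'(\omega,\omega')\|u_c(\omega)\|^2\|v_c(\omega')\|^2,
\end{aligned}
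$$

where $\kappa'(\omega,\omega')=\sum_t\bar c(t)\,\omega(t)\overline{\omega'(t)}$. The entries of $\kappa'$ are nonnegative because $\bar c$ is a covariance function. The matrix $\kappa'$ is positive semidefinite because $\bar c\ge0$. The minimization in Theorem 1 used only these two properties, so $\Lambda(A)=\alpha^\top\kappa'\alpha/(mn)$. This is (7).

For overlapping blocks, put $\delta(t)=|B\cap(B+t)|/r\in[0,1]$. Exactly $r(2-\delta(t))$ translates contain $0$ or $t$, so $\bar c(t)=\theta^{-\delta(t)}-1$. By convexity,

$$
\ln(1/\theta)\,\delta(t)\le\bar c(t)\le\frac{1-\theta}{\theta}\,\delta(t).
$$

By (9), $\sum_t\delta(t)\big|\sum_\omega\alpha_\omega\omega(t)\big|^2=r\|A\|_B^2$. Substituting in (7) proves (8). ∎
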